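\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight dimension-free bounds on parallel projection rounds\\ for strongly monotone, Lipschitz, quasiconvex equilibrium problems over linearly regular intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider equilibrium problems whose bifunction is quasiconvex in its second variable, $L$-Lipschitz in each variable and $\mu$-strongly monotone on the feasible set. This set is an intersection of convex sets with linear regularity constant $\kappa$, and one of its points is given. Let $Q=L/(\mu\eps)$, and let $\kappa$ and $Q$ exceed absolute constants. We prove that, in high dimension, order $\kappa Q^2$ parallel rounds of projections onto the component sets are necessary and sufficient to come within distance $\eps$ of the solution. The lower bound holds for randomized methods that know the bifunction completely and can minimize any strongly convex function over each component. The algorithm of Yen and Muu, with its best parameters, needs order $\kappa^2Q^2$ rounds in the worst case. So it can be improved by a factor of order $\kappa$, and by no more. The hard bifunction can be taken convex in its second variable, or else monotone on the whole space. For a known bifunction with both properties, $O(\kappa Q)$ rounds suffice.
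\end{abstract}

\section{Introduction}
Let $C_1,\dots,C_m$ be closed convex subsets of $\R^n$ with nonempty intersection $C$, and let $f:\R^n\times\R^n\to\R$ vanish on the diagonal. This paper concerns the equilibrium problem
$$\textnormal{Find } x^*\in C:\ f(x^*,y)\geq 0\quad\forall y\in C.\eqno(EP)$$
Minimization problems, variational inequalities and Nash games can all be written in this form \cite{BO}. Ky Fan's existence theorem \cite{Fan} allows $f(x,\cdot)$ to be merely quasiconvex, and Yen and Muu \cite{YM19} gave a subgradient method for that case. Since projecting onto $C$ can be expensive, they later proposed the iteration \cite{YM}
\begin{equation}\label{ym}
x^{k+1}=(1-\lambda_k)x^k+\lambda_kP_\omega(x^k-\alpha_kg^k),\qquad P_\omega:=\sum_{i=1}^m\omega_iP_{C_i}.
\end{equation}
Here $g^k$ is a normalized star-subgradient of $f(x^k,\cdot)$ at $x^k$, and the positive weights $\omega_i$ sum to one. Their theorem gives, in particular, convergence of bounded runs when $f$ is strongly monotone, without a rate. Each subgradient step in (\ref{ym}) costs one parallel round of projections. Monotonicity is assumed on $C$ only, although the iterates leave $C$. We ask how many of these rounds a better method could save.

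Convex minimization suggests that most of them could be saved. Let $L$ be the Lipschitz constant, $\mu$ the modulus of strong convexity or monotonicity, $\eps$ the required distance to the solution, and $Q=L/(\mu\eps)$. Order $Q^2$ subgradients are needed \cite{NY}, and a subgradient method over a fixed regular intersection uses the same order of rounds \cite{KBB}. However, if the objective can be handled exactly, the number of rounds grows only linearly in $Q$ \cite{BT}. Sliding methods likewise use far fewer projections than subgradients \cite{Lan,TJNO}. Accordingly, the lower bounds for communication rounds and proximal oracles in \cite{AS,WS} are linear in $Q$, and for nonsmooth problems on networks the costs of communication and of subgradients add \cite{Sc}. For operators that are Lipschitz and strongly monotone on the whole space, the bound in \cite{Kov} is a product of two condition numbers and $\ln(1/\eps)$. Garber \cite{Ga} has lower bounds in which subgradients are free, for oracles weaker than the projection.

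We show that this saving is impossible for (EP). Let $f$ be Lipschitz in each variable and strongly monotone on $C$, and let $\kappa$ be the linear regularity constant of the sets. For $\kappa$ and $Q$ above absolute constants and in high dimension, every method needs order $\kappa Q^2$ rounds (Theorem \ref{main}). This holds even if $f$ is known in advance, so it is not a bound on subgradients. It also holds if convex auxiliary problems can be solved over each $C_i$. We know of no earlier lower bound superlinear in $Q$ for a known bifunction and exact projections.

From a feasible starting point, a variant of (\ref{ym}) attains this bound, while the worst-case complexity of (\ref{ym}) itself has order $\kappa^2Q^2$ (Theorems \ref{upper} and \ref{slow}). We also separate convex from quasiconvex problems. If a known $f$ is in addition monotone on all of $\R^n$, then $O(\kappa Q)$ rounds suffice for convex $f(x,\cdot)$ (Theorem \ref{convex}), but order $\kappa Q^2$ rounds are still needed for quasiconvex $f(x,\cdot)$.

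The lower bound borrows two devices: a chain whose links alternate between two oracles \cite{AS,WS,Sc}, and hidden directions ordered by small offsets \cite{Ne}. The new ingredient is a single Lipschitz bifunction that is strongly monotone on each of many feasible sets.

Section 2 collects four lemmas. The lower bound is proved in Section 3 and the upper bounds in Section 4. Section 5 contains the example on which (\ref{ym}) is slow.

\section{Preliminaries on Subgradients and Monotone Bifunctions}
We write $d(x,C)$ for the Euclidean distance, $\B$ for the closed unit ball and $a_+=\max\{a,0\}$. The star-subdifferential of $\varphi:\R^n\to\R$ is
$$\partial^*\varphi(x):=\{g:\ \langle g,y-x\rangle<0\ \textnormal{ whenever }\varphi(y)<\varphi(x)\}.$$
It is nonempty if $\varphi$ is continuous and quasiconvex, and it contains every ordinary subgradient if $\varphi$ is convex.

\begin{lemma}[{see \cite{Ki} and \cite[Lemma 2.4]{YM}}]\label{star}
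If $\varphi$ is $L$-Lipschitz, $g\in\partial^*\varphi(x)$ and $\varphi(y)<\varphi(x)$, then $g\neq0$ and $L\langle g,x-y\rangle\geq\|g\|(\varphi(x)-\varphi(y))$.
\end{lemma}
\begin{proof}
By definition $g\neq 0$. For $0\leq s<(\varphi(x)-\varphi(y))/L$ we have $\varphi(y+sg/\|g\|)<\varphi(x)$, and hence $\langle g,x-y\rangle>s\|g\|$.
\end{proof}

For $t\in\R^N$ define the running minimum and its decrements by
$$r_0(t):=1,\qquad r_j(t):=\min\{1,t_1,\dots,t_j\},\qquad\pi_j(t):=r_{j-1}(t)-r_j(t).$$
The next lemma is a discrete form of Tanaka's inequality for reflected paths \cite{Ta}.

\begin{lemma}\label{run}
For all $t,t'\in\R^N$,
$$\sum_{j=1}^N(\pi_j(t)-\pi_j(t'))(t'_j-t_j)\geq\tfrac12(r_N(t)-r_N(t'))^2.$$
\end{lemma}
\begin{proof}
The numbers $\pi_j(t)$ and $t_j-r_j(t)$ are nonnegative and have product zero, and likewise for $t'$. With $\Delta_j=r_j(t')-r_j(t)$ this gives
$$(\pi_j(t)-\pi_j(t'))(t'_j-t_j-\Delta_j)\geq0.$$
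Since $\pi_j(t)-\pi_j(t')=\Delta_j-\Delta_{j-1}$, the $j$th term of the sum is at least $(\Delta_j-\Delta_{j-1})\Delta_j\geq\frac12(\Delta_j^2-\Delta_{j-1}^2)$. Finally, $\Delta_0=0$.
\end{proof}

We build bifunctions from prescribed subgradients by a formula of McShane type. Let $\Gamma$ be a nonempty set of pairs $(z,g)\in\R^n\times\R^n$ with $\|g\|\leq2$, and put
$$H(x,y):=\sup_{(z,g)\in\Gamma}\{\langle g,y-z\rangle-7\|x-z\|\},\qquad f_\Gamma(x,y):=H(x,y)-H(x,x).$$

\begin{lemma}\label{ext}
(a) The bifunction $f_\Gamma$ is finite, convex in $y$ and $16$-Lipschitz in each variable. For $(z,g)\in\Gamma$ and all $y$ we have $f_\Gamma(z,y)\geq\langle g,y-z\rangle$.

(b) Suppose that every point of $C$ is the first entry of a pair in $\Gamma$, and that
\begin{equation}\label{almost}
\langle g-g',z-z'\rangle\geq\nu\|x-y\|^2-5(\|x-z\|+\|y-z'\|)
\end{equation}
for all $x,y\in C$ and $(z,g),(z',g')\in\Gamma$. Then $f_\Gamma(x,y)+f_\Gamma(y,x)\leq-\nu\|x-y\|^2$ on $C$.
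\end{lemma}
\begin{proof}
(a) Each term of the supremum is at most $2\|y-x\|$, is $7$-Lipschitz in $x$, and is affine and $2$-Lipschitz in $y$. This gives the first assertion and $H(x,x)\leq0$. If $(z,g)\in\Gamma$, then $H(z,y)\geq\langle g,y-z\rangle$, and in particular $H(z,z)=0$.

(b) On $C\times C$ we have $f_\Gamma=H$. With $e=\|x-z\|+\|y-z'\|$,
$$\langle g,y-z\rangle+\langle g',x-z'\rangle-7e\leq-\langle g-g',z-z'\rangle-5e\leq-\nu\|x-y\|^2.$$
Take the supremum over both pairs.
\end{proof}

The last lemma is standard.

\begin{lemma}\label{code}
Let $0<\delta<1$, let $M\geq2$ be an integer and $n_0=\lceil16\delta^{-4}\ln M\rceil$. There is a set $V$ of $M$ unit vectors in $\R^{n_0}$ with $|\langle v,v'\rangle|\leq\delta^2/2$ for $v\neq v'$. For every $u\in\R^{n_0}$, fewer than $2/\delta^2$ vectors $v\in V$ satisfy $\langle u,v\rangle>\delta\|u\|$.
\end{lemma}
\begin{proof}
Choose all coordinates independently and uniformly from $\{\pm n_0^{-1/2}\}$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2\exp(-n_0\delta^4/8)\leq2/M^2$. There are fewer than $M^2/2$ pairs, so $V$ exists. If $k\geq1$ vectors satisfy $\langle u,v\rangle>\delta\|u\|$, the squared norm of their sum exceeds $k^2\delta^2$ and is at most $k+k^2\delta^2/2$. Thus $k<2/\delta^2$.
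\end{proof}

\section{A Family of Hard Problems and the Lower Bound}
The problems that we study are described by constants $L,\mu>0$ and $\kappa\geq1$.

\medskip
\textbf{Assumptions}
\begin{enumerate}
\item[(B1)] For every $x\in\R^n$, $f(x,x)=0$ and $f(x,\cdot)$ is quasiconvex. Moreover, $f$ is $L$-Lipschitz in each variable on $\R^n\times\R^n$.
\item[(B2)] $f(x,y)+f(y,x)\leq-\mu\|x-y\|^2$ for all $x,y\in C$.
\item[(B3)] $0\in C$, and $d(x,C)^2\leq\kappa^2\sum_i\omega_i\,d(x,C_i)^2$ for all $x\in\R^n$.
\end{enumerate}
The inequality in (B3) is linear regularity \cite{BB}. By (B1) and (B2), the diameter of $C$ is at most $2L/\mu$. So (EP) has a solution $x^*$ by \cite{Fan}, and it is unique by (B2). In particular, assumptions (A1)--(A3) of \cite{YM} hold. We also have
\begin{equation}\label{growth}
f(x,x^*)\leq-\mu\|x-x^*\|^2,\qquad\|x-x^*\|\leq L/\mu\qquad\forall x\in C.
\end{equation}

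Our examples first have Lipschitz constant $16$ and some modulus $\nu$. They acquire the constants $L,\mu$, with $\kappa$ unchanged, on replacing $C_i$ and $f$ by
\begin{equation}\label{scale}
aC_i\quad\textnormal{and}\quad\frac{La}{16}f\Big(\frac xa,\frac ya\Big),\qquad\textnormal{where }a=\frac{L\nu}{16\mu}.
\end{equation}

\begin{definition}
A \emph{$q$-parallel method} knows $f$ and all constants, and has unlimited computing power. In each round it makes at most $q$ queries $(i,\varphi)$, where $\varphi:\R^n\to\R$ is strongly convex. The answer to a query is the minimizer of $\varphi$ over $C_i$. The queries may depend on random bits and on the answers of earlier rounds. At the end the method outputs a point $\hat x\in\R^n$.
\end{definition}

The choice $\varphi=\|\cdot-x\|^2$ gives $P_{C_i}(x)$. For convex $f(x,\cdot)$, the choice $\varphi=f(x,\cdot)+r\|\cdot-x\|^2$ gives the usual auxiliary problem over $C_i$.

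We now construct the sets. Fix even integers $N,K\geq2$, put $\delta=1/(12NK)$, and take $V$ from Lemma \ref{code}, with $M$ to be chosen later. For $v\in V$ let
$$S(v):=\textnormal{conv}(\delta\B\cup\{v\}),$$
a small ball with a long spike. Write $u\in S(v)$ as $(1-\theta)b+\theta v$ with $\|b\|\leq\delta$ and $\theta\in[0,1]$. We see that
\begin{equation}\label{S1}
\|u\|\leq1,\qquad-\delta\leq\langle u,v\rangle\leq1,\qquad|\langle u,v'\rangle|\leq\delta\quad\forall v'\in V\setminus\{v\}.
\end{equation}
Also $\|v-u\|\leq(1-\theta)(1+\delta)$ and $1-\langle u,v\rangle\geq(1-\theta)(1-\delta)$, so that
\begin{equation}\label{S2}
\|v-u\|\leq\sqrt2\,(1-\langle u,v\rangle).
\end{equation}

Let $n=N(K+1)n_0$. Split $x\in\R^n$ into blocks $x_{j,h}\in\R^{n_0}$, with $1\leq j\leq N$ and $0\leq h\leq K$. We say that block $(j,h)$ belongs to \emph{stage} $j$ and has \emph{level} $(j-1)K+h$. The last block of a stage thus has the same level as the first block of the next. Put $w_0=w_K=1$ and $w_h=K^{-1/2}$ otherwise, so that $\sum_hw_h^2\leq3$.

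Let $\Sigma$ be the set of sequences $\tau=(\tau_0,\dots,\tau_{NK})$ in $V$ whose first term is a fixed vector. For $\tau\in\Sigma$ define
$$\tau_{j,h}:=\tau_{(j-1)K+h},\qquad X^\tau:=\prod_{j,h}w_hS(\tau_{j,h}),\qquad s_{j,h}(x):=\frac{\langle x_{j,h},\tau_{j,h}\rangle}{w_h}.$$
For $1\leq h\leq K$, the \emph{link} $(j,h)$ is the linear inequality
$$s_{j,h}(x)\geq s_{j,h-1}(x)-2\delta.$$
Let $C_1^\tau$ consist of the points of $X^\tau$ that satisfy all links with $h$ odd. Define $C_2^\tau$ in the same way with $h$ even, and let $C^\tau=C_1^\tau\cap C_2^\tau$. A link holds automatically if both of its blocks lie in their \emph{small balls} $w_h\delta\B$. Hence $0\in\textnormal{int}\,C^\tau$. Note also that $\|x\|^2\leq3N$ on $X^\tau$.

\begin{proposition}\label{reg}
The sets $C_1^\tau,C_2^\tau$ satisfy (B3) with $\omega_1=\omega_2=\frac12$ and $\kappa=6K$.
\end{proposition}
\begin{proof}
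Let $\Delta^2=\frac12\sum_id(x,C_i^\tau)^2$, and let $x'$ be the projection of $x$ onto $X^\tau$. Since $C_i^\tau\subset X^\tau$, we have $\|x-x'\|\leq\Delta$ and $d(x',C_i^\tau)\leq d(x,C_i^\tau)$. Write $s_{j,h}=s_{j,h}(x')$ and $e_{j,h}=(s_{j,h-1}-2\delta-s_{j,h})_+$. Links of one parity involve disjoint pairs of blocks, and their normal vectors have squared length at most $2K$. Therefore
$$\sum_{j,h}e_{j,h}^2\leq2K\sum_id(x',C_i^\tau)^2\leq4K\Delta^2.$$
Set $\hat s_{j,0}=s_{j,0}$ and $\hat s_{j,h}=\max\{s_{j,h},\hat s_{j,h-1}-2\delta\}$. By induction, $\hat s_{j,h}\leq1$ and $0\leq\hat s_{j,h}-s_{j,h}\leq\sum_{h'\leq h}e_{j,h'}$. Move each block $x'_{j,h}$ straight towards $w_h\tau_{j,h}$ until its coordinate equals $\hat s_{j,h}$. The resulting point $x''$ lies in $C^\tau$, and by (\ref{S2})
$$\|x''-x'\|^2\leq2\sum_{j,h}w_h^2(\hat s_{j,h}-s_{j,h})^2\leq6K\sum_{j,h}e_{j,h}^2\leq24K^2\Delta^2.$$
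Thus $d(x,C^\tau)\leq\Delta+5K\Delta\leq6K\Delta$.
\end{proof}

Next we construct the bifunction. Put $\eta=3K\delta=1/(4N)$ and
$$t_j^\tau(x):=\langle x_{j,0},\tau_{j,0}\rangle+j\eta,\qquad G_j^\tau(x):=-\pi_j(t^\tau(x))\,\tau_{j,0}.$$
Let $G^\tau(x)\in\R^n$ have $G_j^\tau(x)$ in block $(j,0)$ for each $j$, and zero in all other blocks. The map $G^\tau$ is continuous, and it is monotone on $\R^n$ by Lemma \ref{run}. By (\ref{S1}),
\begin{equation}\label{tlow}
t_j^\tau(z)\geq j\eta-\delta\geq0\qquad\forall\sigma,\tau\in\Sigma,\ \forall z\in C^\sigma.
\end{equation}
At such points $\|G^\tau(z)\|\leq\sum_j\pi_j=1-r_N\leq1$.

The next lemma is the key step. It shows that a feasible point already displays every hidden vector needed to evaluate the map there, and that it does so stably.

\begin{lemma}\label{key}
For all $\sigma,\tau\in\Sigma$ and $z\in C^\sigma$,
$$\sum_{j=1}^N\|G_j^\sigma(z)-G_j^\tau(z)\|\leq2\,d(z,C^\tau).$$
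\end{lemma}
\begin{proof}
Let $J\geq1$ be the largest index such that $\sigma_{j,0}=\tau_{j,0}$ for all $j\leq J$. The terms with $j\leq J$ vanish, so assume $J<N$. Put $s=\langle z_{J,0},\sigma_{J,0}\rangle$. Both for $t=t^\sigma(z)$ and for $t=t^\tau(z)$ we have $r_J(t)\leq s+J\eta$. So (\ref{tlow}) and $K\geq2$ give
$$\sum_{j>J}\pi_j(t)=\Big(r_J(t)-\min_{j>J}t_j\Big)_+\leq(s+\delta-\eta)_+\leq(s-(2K+1)\delta)_+.$$
It remains to bound the right side by $d(z,C^\tau)$. The links of stage $J$ of $C^\sigma$ give $\langle z_{J,K},\sigma_{J,K}\rangle\geq s-2K\delta$. On the other hand,
$$\sigma_{J,K}=\sigma_{J+1,0}\neq\tau_{J+1,0}=\tau_{J,K}.$$
By (\ref{S1}), every $y\in C^\tau$ therefore has $\langle y_{J,K},\sigma_{J,K}\rangle\leq\delta$. Hence $\|z-y\|\geq s-(2K+1)\delta$.
\end{proof}

Let $\nu=1/(24N)$ and
$$\Gamma:=\{(z,G^\sigma(z)+\nu z):\ \sigma\in\Sigma,\ z\in C^\sigma\}.$$
The second entries have norm at most $1+\nu\sqrt{3N}\leq2$. So $f_\Gamma$ is defined, and \emph{it does not depend on $\tau$}.

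\begin{proposition}\label{sol}
For every $\tau\in\Sigma$, the bifunction $f_\Gamma$ satisfies (B1) and (B2) on $C^\tau$ with constants $16$ and $\nu$. The solution $x^\tau$ of (EP) on $C^\tau$ satisfies $\langle x^\tau_{j,0},\tau_{j,0}\rangle\geq\frac12$ for every $j$.
\end{proposition}
\begin{proof}
We verify (\ref{almost}). Let $x,y\in C^\tau$, let $(z,g),(z',g')\in\Gamma$, and put $e=\|x-z\|+\|y-z'\|$. Every block of $z-z'$ has norm at most $2$. Lemma \ref{key} and the monotonicity of $G^\tau$ give
\begin{align*}
\langle g-g',z-z'\rangle&\geq\langle G^\tau(z)-G^\tau(z'),z-z'\rangle-4e+\nu\|z-z'\|^2\\
&\geq-4e+\nu\|x-y\|^2-2\nu e\|x-y\|.
\end{align*}
Since $2\nu\|x-y\|\leq4\nu\sqrt{3N}\leq1$, Lemma \ref{ext} proves the first assertion.

The map $F(x)=G^\tau(x)+\nu x$ is continuous and $C^\tau$ is compact and convex. So there is $\bar x\in C^\tau$ with $\langle F(\bar x),y-\bar x\rangle\geq0$ for all $y\in C^\tau$. By Lemma \ref{ext}(a), $\bar x$ solves (EP), and hence $\bar x=x^\tau$. Take $y=(w_h\tau_{j,h})_{j,h}\in C^\tau$ and write $t=t^\tau(\bar x)$. Using $\langle\bar x,y-\bar x\rangle\leq\|y\|^2/4$ and then Lemma \ref{run} with $t'=(1,\dots,1)$, we get
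$$0\leq\langle F(\bar x),y-\bar x\rangle\leq-\sum_j\pi_j(t)(1-t_j)+\frac{3N\nu}4\leq-\frac12(1-r_N(t))^2+\frac1{32}.$$
Thus $t_j\geq r_N(t)\geq\frac34$ for all $j$. The second assertion follows because $j\eta\leq\frac14$.
\end{proof}

We now show that a round reveals at most one more level.

\begin{lemma}\label{hide}
Let $\tau$ be uniformly distributed on $\Sigma$. Run a deterministic $q$-parallel method on $C_1^\tau,C_2^\tau$ for $T<NK/2$ rounds. Then
$$\Pr\big(\|\hat x-x^\tau\|\leq\sqrt N/4\big)\leq576\,q(NK)^4/M.$$
The same holds for a deterministic method that instead makes $T<N/2$ rounds of at most $q$ projections onto $C^\tau$.
\end{lemma}
\begin{proof}
We may assume that the method is defined for every sequence of answers. We describe a simulated run in which the answers of round $k$ depend only on $\tau_0,\dots,\tau_k$.

By induction, a query $(i,\varphi)$ of round $k$ depends only on $\tau_0,\dots,\tau_{k-1}$. Let $\ell\in\{k-1,k\}$ have the parity of $i$. Call a block \emph{old} if its level is at most $\ell$, and \emph{new} otherwise. Since $K$ is even, no link of $C_i^\tau$ joins an old block to a new one. Let $A$ be the set cut out in the old blocks by the constraints of $C_i^\tau$ on those blocks. Let $\tilde C$ be the product of $A$ with the small balls of the new blocks. Then $\tilde C\subset C_i^\tau$, and $\tilde C$ depends only on $\tau_0,\dots,\tau_\ell$.

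The simulated answer is the minimizer $p$ of $\varphi$ over $\tilde C$. By the optimality condition, some vector of $-\partial\varphi(p)$ is normal to $\tilde C$ at $p$. Let $u$ be the shortest such vector. Call the query \emph{good} if
\begin{equation}\label{good}
\langle u_{j,h},\tau_{j,h}\rangle\leq\delta\|u_{j,h}\|\quad\textnormal{for every new block }(j,h).
\end{equation}
Given $\tau_0,\dots,\tau_\ell$, the vector $u$ is fixed and the later terms of $\tau$ are uniform on $V$. By Lemma \ref{code}, each inequality in (\ref{good}) fails with probability at most $2/(\delta^2M)$.

For a good query, the simulated answer is the true one. Indeed, let $y\in C_i^\tau$. Its old part lies in $A$, so the old blocks contribute at most $0$ to $\langle u,y-p\rangle$. In a new block, (\ref{good}) and the definition of $S(\tau_{j,h})$ give
$$\langle u_{j,h},y_{j,h}\rangle\leq w_h\delta\|u_{j,h}\|=\langle u_{j,h},p_{j,h}\rangle.$$
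Hence $u$ is normal to $C_i^\tau$ at $p$, and $p$ minimizes $\varphi$ over $C_i^\tau$.

The simulated output $\hat x$ depends only on $\tau_0,\dots,\tau_T$. For $j>N/2$ the block $(j,0)$ has level at least $NK/2>T$. So each of the inequalities
\begin{equation}\label{out}
\langle\hat x_{j,0},\tau_{j,0}\rangle\leq\delta\|\hat x_{j,0}\|\qquad(j>N/2)
\end{equation}
also fails with probability at most $2/(\delta^2M)=288(NK)^2/M$. There are at most $(qT+1)N(K+1)\leq2q(NK)^2$ inequalities (\ref{good}) and (\ref{out}) in all. Outside an event of probability at most $576q(NK)^4/M$, they all hold and the true run equals the simulated one. In that case let $j>N/2$ and $e_j=\|\hat x_{j,0}-x^\tau_{j,0}\|$. Proposition \ref{sol} and (\ref{out}) give $\frac12\leq e_j+\delta(1+e_j)$, so $e_j>\frac25$. Therefore $\|\hat x-x^\tau\|^2>2N/25>N/16$.

For the last assertion, note that $C^\tau$ is a product over the stages. In round $k$, project exactly in the stages $j\leq k$, and project onto the small balls in the other stages, whose blocks we call new. The answers of round $k$ then depend only on $\tau_0,\dots,\tau_{kK}$. Let $u$ be the query point minus the answer. Its new blocks depend only on $\tau_0,\dots,\tau_{(k-1)K}$, whereas their levels are at least $kK$. So (\ref{good}) has the same failure bound, and it again makes the answer exact. Since $TK<NK/2$, the argument for the output is unchanged.
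\end{proof}

This leads to our main result.

\begin{theorem}\label{main}
There are absolute constants $c,c'>0$ with the following property. Let $L,\mu,\eps>0$ with $Q=L/(\mu\eps)\geq3072$. Let $\kappa\geq12$, $q\geq1$ and $0<\beta<1$. Then there are a dimension
$$n\leq c'(\kappa Q^2)^5\ln(q\kappa Q/\beta),$$
one bifunction $f$ on $\R^n\times\R^n$, and a finite family of pairs of compact convex sets $C_1,C_2$, each satisfying (B1)--(B3) with equal weights and $0\in\textnormal{int}\,C$, such that:

(i) For every $q$-parallel method with at most $c\kappa Q^2$ rounds, there is a pair in the family on which $\Pr(\|\hat x-x^*\|\leq\eps)\leq\beta$.

(ii) The same holds for every randomized method that knows $f$ and instead makes at most $cQ^2$ rounds of at most $q$ projections onto $C$.

The bifunction can be chosen convex in its second variable. Alternatively, it can be chosen monotone on $\R^n$, that is, with $f(x,y)+f(y,x)\leq0$ for all $x,y\in\R^n$.
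\end{theorem}
\begin{proof}
Let $K$ and $N$ be the largest even integers with $K\leq\kappa/6$ and $N\leq(Q/1536)^2$, and let $M=\lceil576q(NK)^4/\beta\rceil$. Then $n=N(K+1)n_0$ obeys the stated bound. For a small absolute constant $c$ we have $c\kappa Q^2<NK/2$ and $cQ^2<N/2$.

Apply (\ref{scale}) to $f_\Gamma$ and to all pairs $C_1^\tau,C_2^\tau$. Propositions \ref{reg} and \ref{sol} give (B1)--(B3). The distance $\sqrt N/4$ becomes $L/(1536\mu\sqrt N)\geq\eps$. For each value of the random bits, Lemma \ref{hide} bounds the probability of success over $\tau$ by $\beta$. By averaging, for some $\tau$ the probability of success over the random bits is at most $\beta$. This proves (i) and (ii) with $f(x,\cdot)$ convex.

Finally, let $f^-=\min\{f,0\}$. It satisfies (B1), and it satisfies (B2) because $f^-\leq f$. It has the same solutions as $f$ on every set, and it is monotone on $\R^n$ because it is nonpositive. Like $f$, it does not depend on $\tau$, so the same proof applies.
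\end{proof}

\noindent{\bf Remark}. Taking both components equal to $C$ in (ii) gives a problem with $\kappa=1$. So for methods that only project, the lower bound of order $\kappa Q^2$ holds for all $\kappa\geq1$. Note also that the nonconvex auxiliary problem of minimizing $f^-(x,\cdot)+r\|\cdot-x\|^2$ over $C_i$ reduces to two queries. Solving it exactly therefore does not help.

\section{Parallel Algorithms and Their Complexity}
In this section we rescale so that $L=\mu=1$. The required accuracy is then $1/Q$, and we assume $Q\geq1$. Let $0<\rho\leq1$, and let $\Pi:\R^n\to\R^n$ satisfy
\begin{equation}\label{Pi}
\|\Pi y-z\|\leq\|y-z\|,\qquad d(\Pi y,C)\leq(1-\rho)\,d(y,C)\qquad\forall y\in\R^n,\ \forall z\in C.
\end{equation}

\medskip
\noindent\textbf{Algorithm A$(\Pi)$.} Put $D=2/\rho$ and $\alpha_k=4/(k+64D)$.

\noindent\textbf{Initial step:} Let $x^0=0$.

\noindent\textbf{Step $k$:} Choose a star-subgradient $g^k$ of $f(x^k,\cdot)$ at $x^k$, normalize it if it is nonzero, and set
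$$x^{k+1}=\tfrac12x^k+\tfrac12\Pi(x^k-\alpha_kg^k).$$

For $\Pi=P_\omega$ this is (\ref{ym}), with parameters that are admissible in \cite{YM}.

\begin{proposition}\label{rate}
Under (B1)--(B3) and (\ref{Pi}), we have $\|x^k-x^*\|^2\leq128/(\rho k)$ for all $k\geq1$.
\end{proposition}
\begin{proof}
Write $d_k=d(x^k,C)$ and $e_k=\|x^k-x^*\|$. Note that $D\alpha_k\leq\frac1{16}$ and $\alpha_{k+1}\geq(1-\alpha_k/4)\alpha_k$. It suffices to prove by induction that
$$d_k\leq D\alpha_k,\qquad e_k^2\leq16D\alpha_k.$$
For $k=0$ this follows from $0\in C$ and (\ref{growth}). By convexity of the distance and (\ref{Pi}),
$$d_{k+1}\leq(1-1/D)d_k+\alpha_k/2\leq(D-\tfrac12)\alpha_k\leq D\alpha_{k+1}.$$
For $e_{k+1}$ there are two cases.

\textbf{Case 1:} $e_k^2\leq8D\alpha_k$. Then $e_{k+1}\leq e_k+\alpha_k/2\leq3\sqrt{D\alpha_k}$, and $9\alpha_k\leq16\alpha_{k+1}$.

\textbf{Case 2:} $e_k^2>8D\alpha_k$. Let $p=P_C(x^k)$. Since $\|p-x^*\|\leq1$ and $d_k\leq1$, we have $e_k^2\leq\|p-x^*\|^2+3d_k$. By (\ref{growth}),
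$$f(x^k,x^*)\leq f(p,x^*)+d_k\leq-e_k^2+4d_k\leq-e_k^2/2.$$
Lemma \ref{star} gives $\langle g^k,x^k-x^*\rangle\geq e_k^2/2$. Hence
$$e_{k+1}^2\leq\tfrac12e_k^2+\tfrac12(e_k^2-\alpha_ke_k^2+\alpha_k^2)\leq(1-\alpha_k/4)e_k^2\leq16D\alpha_{k+1}.$$
This completes the induction.
\end{proof}

A better map $\Pi$ comes from Nesterov's acceleration \cite{Nes}, applied to
$$\Psi(x):=\tfrac12\sum_i\omega_i\,d(x,C_i)^2.$$
This function is convex, and its gradient $I-P_\omega$ is $1$-Lipschitz and costs one round. For later use we include a monotone term, as in \cite{CLO}. Let $b$ be a continuous bifunction that vanishes on the diagonal, is monotone on $\R^n$, and is convex in its second variable. For each $w$ there is a unique $z=J_b(w)$ such that $b(z,x)+\langle z-w,x-z\rangle\geq0$ for all $x\in\R^n$ \cite{BO,CH}. Note that $J_0=I$. Given $y$, put $u^0=z^0=y$, $a_k=k/2$, $\theta_k=2/(k+1)$ and, for $k\geq1$,
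\begin{equation}\label{acc}
\begin{aligned}
v^k&=(1-\theta_k)u^{k-1}+\theta_kz^{k-1},\\
z^k&=J_{a_kb}\big(z^{k-1}-a_k\nabla\Psi(v^k)\big),\\
u^k&=(1-\theta_k)u^{k-1}+\theta_kz^k.
\end{aligned}
\end{equation}
The next estimate is the usual one for such schemes.

\begin{lemma}\label{nest}
For all $x\in C$ and $T\geq1$,
$$\Psi(u^T)+b(x,u^T)\leq2\|y-x\|^2/T^2.$$
If $b=0$, then also $\|u^T-x\|\leq\|y-x\|$.
\end{lemma}
\begin{proof}
Let $A_k=a_1+\dots+a_k=k(k+1)/4$, so that $A_k\theta_k=a_k$ and $A_k\theta_k^2\leq1$. Let $l$ be the linearization of $\Psi$ at $v^k$. Then
$$\Psi(u^k)\leq l(u^k)+\tfrac12\theta_k^2\|z^k-z^{k-1}\|^2.$$
Since $l(u^{k-1})\leq\Psi(u^{k-1})$ and $l(x)\leq0$, it follows that
$$A_k\Psi(u^k)-A_{k-1}\Psi(u^{k-1})\leq a_k\langle\nabla\Psi(v^k),z^k-x\rangle+\tfrac12\|z^k-z^{k-1}\|^2.$$
By the definition of $z^k$ and the monotonicity of $b$, the right side is at most
$$-a_kb(x,z^k)+\tfrac12\|z^{k-1}-x\|^2-\tfrac12\|z^k-x\|^2.$$
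Sum over $k$, and use $u^T=\sum_{k\leq T}a_kz^k/A_T$ and the convexity of $b(x,\cdot)$. This gives
$$A_T\big(\Psi(u^T)+b(x,u^T)\big)+\tfrac12\|z^T-x\|^2\leq\tfrac12\|y-x\|^2,$$
and the first assertion follows. If $b=0$, the same inequality shows that every $z^k$ lies within distance $\|y-x\|$ of $x$. Hence so does $u^T$.
\end{proof}

\begin{theorem}\label{upper}
Under (B1)--(B3), Algorithm A$(\Pi)$ reaches a point within distance $1/Q$ of $x^*$

(i) after $\lceil256\kappa^2Q^2\rceil$ rounds, if $\Pi=P_\omega$ and $\rho=1/(2\kappa^2)$;

(ii) after $\lceil4\kappa\rceil\lceil256Q^2\rceil$ rounds, if $\Pi y$ is the point $u^{\lceil4\kappa\rceil}$ of (\ref{acc}) with $b=0$, and $\rho=\frac12$;

(iii) after $\lceil128Q^2\rceil$ projections onto $C$, if $\Pi=P_C$ and $\rho=1$.
\end{theorem}
\begin{proof}
By Proposition \ref{rate}, we only have to check (\ref{Pi}). It is clear in (iii). In (i), for $z\in C$,
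$$\|P_\omega y-z\|^2\leq\sum_i\omega_i\big(\|y-z\|^2-d(y,C_i)^2\big)\leq\|y-z\|^2-\kappa^{-2}d(y,C)^2.$$
This gives the first inequality of (\ref{Pi}), and $z=P_C(y)$ gives the second. In (ii), the first inequality is part of Lemma \ref{nest}. With $x=P_C(y)$ and $T=\lceil4\kappa\rceil$, the same lemma gives
$$d(u^T,C)^2\leq2\kappa^2\Psi(u^T)\leq4\kappa^2d(y,C)^2/T^2\leq d(y,C)^2/4,$$
which is the second.
\end{proof}

Thus both parts of Theorem \ref{main} are tight. A restart argument shows that its two extra properties, convexity and monotonicity on $\R^n$, cannot be combined.

\begin{theorem}\label{convex}
Assume (B1)--(B3). Suppose also that $f$ is convex in its second variable and monotone on $\R^n$. Then a method that knows $f$ finds a point within distance $1/Q$ of $x^*$ in at most $802\kappa Q$ rounds of projections onto the sets $C_i$.
\end{theorem}
\begin{proof}
Suppose that $\|y-x^*\|\leq R\leq1$. Run (\ref{acc}) with $b=\gamma f$, where $\gamma=R^2/(400\kappa^2)$, for $T=\lceil400\kappa/R\rceil$ rounds. The resolvents do not involve the sets. Put
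$$p=P_C(u^T),\qquad d=\|u^T-p\|,\qquad e=\|p-x^*\|,\qquad x=\tfrac12(p+x^*).$$
Convexity and (\ref{growth}) give $f(x,p)\geq-f(x,x^*)\geq e^2/4$, so $f(x,u^T)\geq e^2/4-d$. Moreover,
$$\Psi(u^T)\geq\frac{d^2}{2\kappa^2}\geq2\gamma d-2\gamma^2\kappa^2,\qquad2\|y-x\|^2\leq4R^2+e^2.$$
Insert these bounds in Lemma \ref{nest} and divide by $\gamma$. Since $\gamma T^2\geq400$, we obtain
$$d+e^2/4\leq(6R^2+e^2)/400.$$
Hence $e\leq R/4$ and $d\leq R/4$, so $\|u^T-x^*\|\leq R/2$. Start from $y=0$, $R=1$, and halve $R$ in this way $\lceil\log_2Q\rceil$ times. Each halving takes at most $401\kappa/R$ rounds, so the total is at most $802\kappa Q$.
\end{proof}

\section{A Slow Example for the Algorithm of Yen and Muu}
No choice of parameters removes the factor $\kappa^2$ from Theorem \ref{upper}(i). In the next example, every useful step also pushes the iterate into a narrow wedge, from which it returns slowly.

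\begin{example}\label{ex}
Let $\kappa\geq2$, $\vartheta=\arcsin(1/\kappa)$, $N>16$ and $\nu=1/N$. Let $\ell_\pm\subset\R^2$ be the lines spanned by $(\cos\vartheta,\pm\sin\vartheta)$, and take
$$C_1=[0,1]^N\times\ell_+,\qquad C_2=[0,1]^N\times\ell_-,\qquad C=[0,1]^N\times\{0\}.$$
Let $\Gamma$ consist of the pairs
$$z=(t,\zeta)\in[0,1]^N\times\R^2,\qquad g=\big(\nu t-\chi\mathbf e_j,\ (-1,0)\big).$$
Here $j$ is any index of a smallest coordinate of $t$, $\mathbf e_j$ is the $j$th unit vector, and $\chi$ equals $1$ if $\zeta_1<1$ and $0$ otherwise. Clearly $1\leq\|g\|\leq2$. We take $f=f_\Gamma$.
\end{example}

\begin{theorem}\label{slow}
Let $\kappa\geq2$ and $Q=L/(\mu\eps)\geq160$. There are a problem in dimension $O(Q^2)$ that satisfies (B1)--(B3) with two equal weights, and a rule for choosing star-subgradients, with the following property. For all $\alpha_k>0$, $\lambda_k\in(0,1]$ and all weights, the iterates (\ref{ym}) started at $x^0=0$ satisfy $\|x^k-x^*\|>\eps$ for every $k\leq2^{-16}\kappa^2Q^2$.
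\end{theorem}
\begin{proof}
Take Example \ref{ex} with $N=\lfloor(Q/32)^2\rfloor$. Assumption (B3) holds because
$$\tfrac12d(\zeta,\ell_+)^2+\tfrac12d(\zeta,\ell_-)^2=\zeta_1^2\sin^2\vartheta+\zeta_2^2\cos^2\vartheta\geq\|\zeta\|^2/\kappa^2.$$
For two pairs in $\Gamma$ we have $\langle\mathbf e_{j'}-\mathbf e_j,t-t'\rangle\geq0$, and always $1-\chi\leq\|\zeta\|=d(z,C)$. So for $x,y\in C$ and $e=\|x-z\|+\|y-z'\|$,
$$\langle g-g',z-z'\rangle\geq\nu\|t-t'\|^2-e\geq\nu\|x-y\|^2-3e.$$
Lemma \ref{ext} now gives (B1) and (B2) with constants $16$ and $\nu$. The solution is $x^*=((1,\dots,1),0)$, since for $t\in[0,1]^N$
$$f(x^*,(t,0))\geq\max_j(1-t_j)-\frac1N\sum_j(1-t_j)\geq0.$$

Write $x^k=(t^k,\zeta^k)$; then $t^k\in[0,1]^N$ for all $k$. Choose $g^k=g/\|g\|$ with $(x^k,g)\in\Gamma$. This is a star-subgradient by Lemma \ref{ext}(a). Let $\chi_k$ be the corresponding value of $\chi$, and put
$$b_k=\lambda_k\alpha_k/\|g\|,\qquad m_k=\chi_k\min\{1,b_k\}.$$
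In step $k$ at most one coordinate of $t^k$ increases, and it increases by at most $m_k$.

The convex cone $W=\{\zeta:|\zeta_2|\leq\zeta_1\tan\vartheta\}$ contains $(1,0)$. The projection of $\zeta\in W$ onto either line lies in $W$ and has first coordinate at least $(1-2\kappa^{-2})\zeta_1$. Hence $\zeta^k\in W$ for all $k$, and
$$\zeta_1^{k+1}\geq(1-2\kappa^{-2})\zeta_1^k+b_k/2.$$
Put $Z_k=\min\{\zeta_1^k,2\}$. Treating $\zeta_1^k<1$ and $\zeta_1^k\geq1$ separately, we get
$$Z_{k+1}\geq Z_k-4\kappa^{-2}+m_k/2.$$
For $T\leq\kappa^2N/32$ it follows that
$$\sum_jt_j^T\leq\sum_{k<T}m_k\leq4+8T/\kappa^2<N/2.$$
By the Cauchy--Schwarz inequality, $\|x^T-x^*\|>\sqrt N/2$. After the scaling (\ref{scale}), the distance $\sqrt N/2$ becomes $L/(32\mu\sqrt N)\geq\eps$. Finally, $N/32\geq2^{-16}Q^2$.
\end{proof}

\section{Conclusion}
Under (B1)--(B3), and for $\kappa$ and $Q$ above absolute constants, the dimension-free complexity of (EP) has order $\kappa Q^2$ in parallel rounds and order $Q^2$ in projections onto $C$. Splitting the feasible set therefore costs a factor of order $\kappa$. The algorithm of \cite{YM} has the optimal dependence on the accuracy, and it loses one further factor $\kappa$, which acceleration of the averaged projections recovers. Our hard bifunction that is monotone on $\R^n$ has a plateau at level zero. We do not know whether the quadratic lower bound persists when $f$ is strongly monotone on all of $\R^n$.

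\end{document}
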